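# Limits of Differential Privacy in Noiseless Quantum Computing via Projection Operators of Bounded Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The randomness of quantum measurements, known as shot noise, has been proposed as a source of differential privacy (DP). In this paper, we determine how many outcomes a noiseless protocol can release with $(\epsilon,\delta)$-DP. The protocol measures one copy at a time with projectors of rank at most $r$, and any two states, pure or mixed, within trace distance $d$ are neighbors. Fix $r\ge2$ and $\epsilon$, let $d\to0$, and let the dimension exceed a fixed power of $1/d$. Uniformly in $\delta\le1/2$, the threshold is asymptotically
$$\min\left\{\frac{(r-1)s}{2d^2},\ \frac{\delta(e^\epsilon-1)^r}{C_r\,d^{r+1}}\right\},$$
where $s=s(\epsilon,\delta)$ is the parameter of the Gaussian mechanism and $C_r$ is the Catalan number. For $r=1$, the factor $r-1$ becomes $1/\ln(1/d)$. Public Haar-random circuits reach the threshold, and neither ancillas nor classical feedback can raise it. For fixed $\delta$ and a growing dimension that is divisible by $r$ and polynomially smaller than $d^{-2}$, the threshold is instead $rs/(2d^2)$.

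## I. INTRODUCTION

Quantum algorithms may run on states that encode personal records, so their outputs need protection. Quantum differential privacy (QDP) [2], [3] requires states within trace distance $d$ to produce nearly indistinguishable outputs. Most QDP mechanisms rely on circuit noise or on noise added after measurement [4].

Li et al. [1] proposed to rely on shot noise. For $n$ shots of a noiseless circuit and a projector of rank $r$, they apply a normal approximation to the shot average. The resulting budget has a term of order $dr\sqrt n/(\mu(1-\mu))$, where $\mu$ is an outcome probability. This budget grows with the rank, and it depends on the private state through $\mu$.

The dependence on $\mu$ is a real obstacle. Take a fixed unitary circuit without ancillas and with at least two outcomes. Some state makes the first outcome certain, while a neighbor gives the second outcome probability $d$. Hence $\delta\ge1-(1-d)^n$ for every $\epsilon$, which allows only $O(\delta/d)$ shots. Mukherjee, Asghar and Brennen [5] obtain exactly this $\delta$, without added noise, for counting queries on $1/d$ rows.

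Other recent work studies shot noise alongside artificial or hardware noise [6], [7], or privatizes classical shadows by depolarization and randomized response [8], [9]. Classically, a hidden Wishart matrix can provide privacy [10]. The distinguishing power and Fisher information of uniformly random rank-one measurements are also well studied [11]–[14]. To our knowledge, the best guarantee available from shot noise alone has not been determined. Our contributions, for fixed $r,\epsilon$ and small $d$, are as follows.

- We show that a fresh, public Haar-random unitary in each shot removes the dependence on $\mu$. For fixed $\delta$ and $r\ge2$, the number of private shots rises from order $1/d$ to order $1/d^2$, and it increases with the rank (Theorem 1).
- We prove a lower bound on the privacy loss that matches the construction, including its leading constant, for all $\delta\le1/2$. It covers adaptive protocols that release their outcomes. It needs dimension $D\ge Kd^{-2}$ without ancillas, for a constant $K$, and $D\ge d^{-r-4}$ with them (Theorem 2).
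- For fixed $\delta$, we find the optimum when $D$ is a growing multiple of $r$ that is polynomially below $d^{-2}$. It is strictly larger, so the exponent in $D\ge Kd^{-2}$ is sharp (Theorem 3).

Section II sets up the model. Section III states and proves the results. Section IV evaluates the formulas, and Section V concludes.

## II. PRELIMINARIES

### A. Noiseless Circuits and Projection Measurements

**Definition 1 (Rank-$r$ protocol).** An $n$-shot protocol processes $n$ copies of a state $\rho$ on $\mathbb C^D$, one at a time. In each shot it uses public coins and earlier outcomes to choose an isometry $U:\mathbb C^D\to\mathbb C^{D'}$ and a projective measurement $\{\Pi_x\}$ whose ranks are at most $r$. Outcome $x$ has probability $\operatorname{Tr}(M_x\rho)$, where $M_x=U^\dagger\Pi_xU$ is its *effect*. The protocol releases its *record*, which consists of all coins and outcomes. It is *ancilla-free* if always $D'=D$.

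Since the coins are public, all privacy comes from shot noise. When one circuit is repeated, releasing the record is equivalent to releasing the shot averages of all its projectors.

### B. Quantum Differential Privacy

For distributions $P,Q$ with densities $p,q$, put
$$H_\gamma(P\|Q)=\int(p-\gamma q)_+,\qquad J(P,Q)=\int\frac{2(p-q)^2}{p+q},$$
and write $H=H_{e^\epsilon}$. Post-processing does not increase $H$.

**Definition 2 (QDP [2], [3]).** States $\rho,\sigma$ are neighbors if $\frac12\|\rho-\sigma\|_1\le d$. A protocol is $(\epsilon,\delta)$-private if the laws of its record satisfy $H(P_\rho\|P_\sigma)\le\delta$ for all neighbors.

The Gaussian mechanism with squared sensitivity-to-noise ratio $s$ has the privacy profile [15]
$$g(s)=\mathbb E(1-e^{\epsilon-Z})_+,\qquad Z\sim\mathcal N(s/2,s).$$
This function is continuous and strictly increasing, with $g(0)=0$. Let $s=s(\epsilon,\delta)$ solve $g(s)=\delta$. Gaussian tail estimates give $s\sim\epsilon^2/(2\ln(1/\delta))$ as $\delta\to0$. With $C_r=\frac1{r+1}\binom{2r}{r}$, define
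$$v=\begin{cases}2d^2/(r-1),&r\ge2,\\ 2d^2\ln(1/d),&r=1,\end{cases}\qquad b=\frac{C_r\,d^{r+1}}{(e^\epsilon-1)^r},\qquad N=\min\Big\{\frac sv,\frac\delta b\Big\}.\tag{1}$$
Implicit constants depend only on parameters declared fixed.

### C. Haar and Gaussian Measurements

Suppose $r$ divides $D$. The *Haar protocol* applies a fresh Haar-random unitary in each shot and then measures $D/r$ fixed projectors of rank $r$. On qubits, this amounts to leaving $\log_2r$ qubits unmeasured.

Let $G$ be a $D\times r$ matrix of independent standard complex Gaussians. Let $\mathcal G_\rho$ be the law with density $\operatorname{Tr}(G^\dagger\rho G)/r$ relative to the law of $G$. We write $\Gamma(k)$ for the gamma law with shape $k$ and scale one. Each row of $G$ has squared norm distributed as $\Gamma(r)$.

The projector $\Pi$ onto the columns of $G$ is uniformly distributed, and $\mathbb E[GG^\dagger\mid\Pi]=D\Pi$. Under $\mathcal G_\rho$ it therefore has density $(D/r)\operatorname{Tr}(\Pi\rho)$. This is the law of the observed effect in a Haar shot, and that effect is a sufficient statistic. Thus a Haar shot is a post-processing of $\mathcal G_\rho$.

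## III. PRIVACY LIMITS OF SHOT NOISE

### A. A Guarantee for All Input States

**Theorem 1.** *Fix $r\ge1$, $\epsilon>0$ and $\eta\in(0,1)$. For all sufficiently small $d$, all $\delta\in(0,1/2]$ and all multiples $D$ of $r$, the Haar protocol with $n\le(1-\eta)N$ shots is $(\epsilon,\delta)$-private. With ancillas, the same guarantee is achieved in every dimension by repeating one fixed circuit.*

We first analyze a single shot. The extremal inputs will be the qubit states
$$\rho_*=\operatorname{diag}(1-d,d),\qquad \sigma_*=\operatorname{diag}(1,0).$$

**Lemma 1.** *Uniformly over dimensions and neighbors, as $d\to0$,*
$$H_\gamma(\mathcal G_\rho\|\mathcal G_\sigma)\le\frac{C_r\,d^{r+1}}{(\gamma-1)^r}\quad\text{for all }\gamma>1,\qquad J(\mathcal G_\rho,\mathcal G_\sigma)\le(1+o(1))v.\tag{2}$$
*For $(\rho_*,\sigma_*)$ and fixed $\gamma$, both bounds are asymptotic equalities.*

*Proof.* Let $X,Y,X_1,X_2,\dots$ be independent $\Gamma(r)$ variables. If $\lambda_j$ are the eigenvalues of $\rho-\gamma\sigma$, then $H_\gamma=\frac1r\mathbb E(\sum_j\lambda_jX_j)_+$. The positive eigenvalues sum to some $a\le d$, and the negative ones sum to $-(a+\gamma-1)$. If $a=0$, then $H_\gamma=0$. Otherwise $\sum_j\lambda_jX_j$ is a convex combination of variables $aX_j-(a+\gamma-1)X_k$ with $j\ne k$. By Jensen's inequality,
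$$H_\gamma\le\frac1r\mathbb E\int_0^\infty\big(dY-(\gamma-1)x\big)_+\frac{x^{r-1}}{(r-1)!}\,\mathrm dx=\frac{d^{r+1}\,\mathbb EY^{r+1}}{r\,(r+1)!\,(\gamma-1)^r}.$$
Since $\mathbb EY^{r+1}=(2r)!/(r-1)!$, this is the first bound.

Next let $\Delta=\rho-\sigma$, so that $\|\Delta\|_F^2\le2d^2$. Put $u=\operatorname{Tr}(G^\dagger\Delta G)$ and $w=\operatorname{Tr}(G^\dagger\bar\rho G)$, where $\bar\rho=(\rho+\sigma)/2$. Then $J=\frac1r\mathbb E[u^2/w]$. For fixed $\Delta$ this expression is convex in $\bar\rho$, so it suffices to bound it with $\bar\rho$ replaced by a pure state. Take that state as the first basis vector, so that $w=X$, and write
$$\Delta=\begin{pmatrix}\alpha&y^\dagger\\ y&B\end{pmatrix},\qquad \operatorname{Tr}B=-\alpha.$$
Conditioning on the first row of $G$ gives
$$\mathbb E[u^2\mid X]=\alpha^2(X-r)^2+2\|y\|^2X+r\|B\|_F^2.\tag{3}$$
For $r\ge2$ we have $\mathbb EX^{-1}=1/(r-1)$ and $\mathbb E[(X-r)^2/X]=r/(r-1)$. Hence
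$$J\le\frac{\alpha^2+\|B\|_F^2}{r-1}+\frac{2\|y\|^2}{r}\le\frac{\|\Delta\|_F^2}{r-1}\le v.$$

For $r=1$ we regularize before replacing $\bar\rho$. Set $\theta=1/\ln(1/d)$ and $\lambda=\theta d$. Since $|u|\le2w$,
$$\frac{u^2}{w}\le\frac{u^2+2\lambda|u|}{w+\lambda}\le\frac{(1+\theta)u^2+\theta d^2}{w+\lambda}.$$
The right side is again convex in $\bar\rho$. We have $\mathbb E(X+\lambda)^{-1}\le m:=1+\ln(1+1/\lambda)$ and $\mathbb E[(X-1)^2/(X+\lambda)]\le1+m$. So (3) gives $J\le(1+m)(2+3\theta)d^2=(1+o(1))v$.

For $(\rho_*,\sigma_*)$ we have
$$H_\gamma=\frac1r\mathbb E\big(dY-(\gamma-1+d)X\big)_+,\qquad J\ge\frac{d^2}{r}\,\mathbb E\frac{(Y-X)^2}{X+dY}.$$
Rescaling $X$ by $d$ and using dominated convergence proves the claim for $H_\gamma$. For $r\ge2$, the last expectation tends to $\mathbb E[(Y-X)^2/X]=2r/(r-1)$. For $r=1$, its conditional value given $Y$ is asymptotic to $Y^2\ln(1/d)$. Fatou's lemma and $\mathbb EY^2=2$ complete the proof. ∎

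We now combine shots. For mutually absolutely continuous $P,Q$ and $0<t\le1$, put
$$L=\ln(p/q),\qquad L'=L\,\mathbf 1\{|L|\le t\},\qquad \pi_t=(P+Q)(|L|>t).$$
On $\{|L|\le t\}$, the function $pL^2$ is $1+O(t)$ times the integrand of $J$. The complement contributes at most $2\pi_t$ to $J$. Also $\mathbb E_P(e^{-L'}-1)=O(\pi_t)$. A Taylor expansion therefore gives
$$\mathbb E_PL'^2=(1+O(t))J+O(\pi_t),\qquad \mathbb E_PL'=\tfrac12(1+O(t))J+O(\pi_t).\tag{4}$$
Let $S$ and $S'$ be the sums of $L$ and $L'$ over $n$ independent shots. Then $H(P^n\|Q^n)=\mathbb E_P(1-e^{\epsilon-S})_+$. The next lemma is a standard central limit theorem for privacy loss; compare [16].

**Lemma 2.** *If $nJ\to s'<\infty$ and $n\pi_t\to0$ for some $t\to0$, then $H(P^n\|Q^n)\to g(s')$.*

*Proof.* With probability tending to one, $S=S'$. By (4) and Lindeberg's theorem, $S'$ converges in law to $\mathcal N(s'/2,s')$. ∎

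For small $\delta$, a single exceptional shot can matter more than the Gaussian tail. We separate the two effects, as is usual for heavy-tailed sums [17].

**Lemma 3.** *Fix $r,\epsilon,\eta$ and let $d\to0$, with $P,Q,n$ and $\delta\le1/2$ depending on $d$. Suppose the bounds (2) hold for $(P,Q)$ and for $(Q,P)$.*

*(a) If $n\le(1-\eta)N$, then $\limsup H(P^n\|Q^n)/\delta<1$.*

*(b) Suppose also that $J\sim\kappa v$ and $H(P\|Q)\sim\kappa b$ for a fixed $\kappa\in(0,1]$. If $\kappa n\ge(1+\eta)N$, then $\liminf H(P^n\|Q^n)/\delta>1$.*

*Proof.* On $\{L>t\}$ we have $p-e^{t/2}q\ge(1-e^{-t/2})p$. Using (2) in both orders gives
$$\pi_t=O(b/t^{r+1}).\tag{5}$$
In (b) we may discard shots and assume $n=\lceil(1+\eta)N/\kappa\rceil$. We pass to subsequences freely.

Suppose first that $\delta$ has a positive limit. Since $b=o(v)$, eventually $N=s/v$. By (5), $n\pi_t\to0$ if $t\to0$ slowly enough. Both claims follow from Lemma 2 and the strict monotonicity of $g$.

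Now suppose $\delta\to0$. Put $\ell=\ln(1/\delta)$ and $t=\ell^{-2}$.

For (a), we have $n\pi_t=O(\delta\ell^{2r+2})$. By (4), a sum of at most $n$ copies of $L'$ has mean $o(1)$ and variance at most $(1-\eta+o(1))\epsilon^2/(2\ell)$. By Bernstein's inequality, it exceeds a fixed $\xi>0$ with probability at most
$$\delta^{\,\xi^2/((1-\eta)\epsilon^2)-o(1)}.\tag{6}$$
Call a shot exceptional if $|L|>t$. Records with no exceptional shot contribute $o(\delta)$ to $H$, by (6) with $\xi=\epsilon$. Records with two or more contribute at most $(n\pi_t)^2=o(\delta)$.

For records with exactly one, fix $\xi\in(0,\epsilon)$ and split according to whether the other truncated losses sum to more than $\xi$. By independence and (6), the contribution is at most
$$nH_{e^{\epsilon-\xi}}(P\|Q)+n\pi_t\,\delta^{\Omega(1)}\le(1-\eta)\,\delta\left(\frac{e^\epsilon-1}{e^{\epsilon-\xi}-1}\right)^r+o(\delta).$$
A small enough $\xi$ proves (a).

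For (b), suppose first that $N=\delta/b$. Then $nb\to0$, and $P(L>\epsilon)=O(b)$ by (5). Apply the Bonferroni inequalities to the event that some shot has $L>\epsilon$. This gives
$$H(P^n\|Q^n)\ge nH(P\|Q)-O(n^2b^2)\ge(1+\eta-o(1))\delta.$$

Suppose instead that $N=s/v\le\delta/b$. Then $\delta\ell=\Omega(b/v)$, so $\ell=O(\ln(1/d))$ and $N\to\infty$. Again $n\pi_t=O(\delta\ell^{2r+2})$. The sum $S'$ has mean $o(1)$ and variance $\tau^2\sim(1+\eta)\epsilon^2/(2\ell)$.

We use Kolmogorov's lower exponential bound [18, Thm. 5.2.2]. Consider independent centered variables bounded by $2t$ with total variance $\tau^2$. If $x/\tau\to\infty$ and $xt/\tau^2\to0$, their sum exceeds $x$ with probability at least $\exp(-(1+o(1))x^2/(2\tau^2))$. Both conditions hold here when $x$ has a positive limit. Thus $P^n(S'>\epsilon+\xi)\ge\delta^{1-c}$ for some fixed $\xi,c>0$, and
$$H(P^n\|Q^n)\ge(1-e^{-\xi})(\delta^{1-c}-n\pi_t).$$
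The right side divided by $\delta$ tends to infinity. ∎

*Proof of Theorem 1.* Take any sequence $d\to0$ with admissible $\delta,D,n$ and a worst pair of neighbors. Lemmas 1 and 3(a), together with Section II-C, give $H<\delta$ eventually. This proves the first claim, with strict inequality.

For the second claim, embed the input in a dimension divisible by $r$. Draw the unitaries independently from a law $\nu$. By compactness, the worst-case value of $H$ is weakly continuous in $\nu$, so some finitely supported $\nu$ also gives $H<\delta$. The fixed isometry $\psi\mapsto\sum_U\sqrt{\nu(U)}\,|U\rangle\otimes U\psi$, measured with the rank-$r$ projectors $|U\rangle\langle U|\otimes\Pi_x$, produces the same record. ∎

### B. A Matching Lower Bound for Adaptive Circuits

The loss in Lemma 1 is largest on outcomes that are almost orthogonal to the state. In high dimension, no protocol can avoid such outcomes.

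**Theorem 2.** *Fix $r\ge1$, $\epsilon>0$ and $\eta\in(0,1)$. There is a constant $K$ such that the following holds for all sufficiently small $d$ and all $\delta\in(0,1/2]$. A rank-$r$ protocol with $n\ge(1+\eta)N$ shots is not $(\epsilon,\delta)$-private if*

*(a) it is ancilla-free and $D\ge Kd^{-2}$, or*

*(b) $D\ge d^{-r-4}$.*

In these dimensions, even one shot therefore requires $\delta\ge(1-o(1))b$, so pure DP is impossible. To prove the theorem, we show that an adversary can turn the record of any protocol into independent Gaussian shots, losing only a small fraction of them.

**Lemma 4.** *Fix $r$ and $\kappa\in(0,1)$. There is $c>0$ such that the following holds for $1\le n\le cD$. Let $V:\mathbb C^2\to\mathbb C^D$ be a Haar-random isometry, and run an $n$-shot rank-$r$ protocol on $V\omega V^\dagger$. Some randomized function of $V$ and the record, the same for every qubit state $\omega$, has a law close to*
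$$\big(\kappa\,\mathcal G_\omega+(1-\kappa)\mathbf 1_\perp\big)^{n},$$
*where $\mathbf 1_\perp$ is the point mass on an erasure symbol. The total variation error is $O(n^2\ln D/D)$. For ancilla-free protocols it is at most $e^{-cD}$.*

*Proof.* As in lower bounds for quantum learning [19], we compare with a reference experiment in which the protocol receives $I/D$, independently of $V$. Write the observed effect of a shot as $M=(\operatorname{Tr}M)\sum_j\lambda_jf_jf_j^\dagger$, with at most $r$ orthonormal vectors $f_j$ and with $\lambda_j>0$. Put $z_j=\sqrt D\,V^\dagger f_j\in\mathbb C^2$. Relative to the reference experiment, each shot multiplies the density by
$$\sum_j\lambda_j\,z_j^\dagger\omega z_j.\tag{7}$$

The *past* consists of the record, the vectors $z_j$ and our own coins from earlier shots. Let $\mathbb E_0$ denote reference expectation given the past. Since effects sum to $I$,
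$$\mathbb E_0\sum_j\lambda_jf_jf_j^\dagger=I/D.\tag{8}$$
Let $\mathcal K$ be the span of all earlier $f_j$, and let $A=\Pi_{\mathcal K}V$. Both $A$ and the earlier factors (7) are functions of the past. In both experiments, therefore, the law of $V$ given the past is that of
$$A+V'(I-A^\dagger A)^{1/2},\tag{9}$$
where $V'$ is a Haar-random isometry into $\mathcal K^\perp$.

*Step 1: $A$ stays small.* The norm $\|A\|_F$ increases with time, so we bound its final value. Given the record, the product of the factors (7) is a sum of terms $|\chi(V)|^2$. Each $\chi$ is a homogeneous polynomial of degree $n$ in the $2D$ entries of $V$.

These polynomials form a unitarily invariant space of dimension at most $m_n=\binom{n+2D-1}{n}$. Its reproducing kernel is constant on the diagonal, which gives $|\chi(V)|^2\le m_n\mathbb E|\chi|^2$. Hence the density of $V$ given the record is at most $m_n$.

For fixed $\mathcal K$ and a uniform unit vector $\psi$, the moments of $D\|\Pi_{\mathcal K}\psi\|^2$ are at most those of $\Gamma(nr)$. So $\mathbb E\exp(D\|\Pi_{\mathcal K}\psi\|^2/2)\le2^{nr}$. A union bound over the two columns of $V$ gives
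$$\Pr(\|A\|_F^2>x)\le2^{nr+1}m_n\,e^{-Dx/4}.$$
Now use $m_n\le(e(1+2D/n))^n$. For any fixed $\alpha>0$ and small enough $c$,
$$\Pr(\|A\|_F^2>\alpha)\le e^{-cD},\qquad \mathbb E\|A\|_F^2=O(n\ln D/D).\tag{10}$$

*Step 2: good overlaps are nearly Gaussian.* Put $\kappa_0=\kappa^{1/3}$, and choose $R$ with $\Pr(\Gamma(2r+1)\le R)=\kappa_0$. For a small constant $\beta$, call $f_j$ *good* if
$$D\|A^\dagger f_j\|^2+\|\Pi_{\mathcal K}f_j\|^2\le\beta,$$
and *bad* otherwise. Form a $2\times r$ matrix $Z$ whose $j$th column is $z_j$ when $f_j$ is good. Fill all other columns with fresh standard Gaussians.

Let $h$ be the reference density of $Z$ given the past and the current shot's coins and outcome. Let $\varphi$ be the standard Gaussian density. We claim that, if $\beta$ and $c$ are small and $\|A\|_F^2\le\beta$, then
$$h(Z)\ge\kappa_0\varphi(Z)\quad\text{whenever }\|Z\|_F^2\le R.\tag{11}$$

Let $F$ have the $k$ good vectors as columns, and let $m=\dim\mathcal K^\perp\ge(1-cr)D$. By (9),
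$$\sqrt D\,V^\dagger F=\sqrt D\,A^\dagger F+\sqrt{D/m}\,(I-A^\dagger A)^{1/2}\,T\,(I-F^\dagger\Pi_{\mathcal K}F)^{1/2},$$
where $T/\sqrt m$ is a $2\times k$ corner of a Haar unitary of size $m$. The density of $T$ is proportional to $\det(I-TT^\dagger/m)^{m-k-2}$ on $\{TT^\dagger<mI\}$ [20]. It converges locally uniformly to the Gaussian density as $m\to\infty$. As $\beta,c\to0$, we have $m\to\infty$ because $D\ge1/c$, and the affine map applied to $T$ tends uniformly to the identity. This proves (11).

*Step 3: rejection sampling.* Accept $Z$ with probability
$$\kappa_0\,\varphi(Z)\,\mathbf 1\{\|Z\|_F^2\le R\}/h(Z).$$
Multiply an accepted $Z$ on the right by a Haar unitary of size $r$. Then rescale it so that its squared norm is a fresh $\Gamma(2r+1)$ variable.

We compute the true law of the result term by term in (7). A good index $j$ contributes the density $\kappa_0\lambda_j\varphi(Z)z_j^\dagger\omega z_j$ on the ball $\|Z\|_F^2\le R$. The rotation replaces $z_j^\dagger\omega z_j$ by $\operatorname{Tr}(Z^\dagger\omega Z)/r$. Under $\mathcal G_\omega$, the squared norm has law $\Gamma(2r+1)$ and is independent of the direction. After rescaling, this index thus contributes exactly $\kappa_0^2\lambda_j\mathcal G_\omega$. Given the past, the accepted output has the subprobability law
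$$\kappa_0^2\,w\,\mathcal G_\omega+\nu,\qquad w=\mathbb E_0\sum_{j\text{ good}}\lambda_j,\tag{12}$$
where the positive measure $\nu$ comes from the bad indices.

Put $y=\|A\|_F^2+nr/D$. By (8) and Markov's inequality, $1-w\le y/\beta$. By (9), the reference mean of $\|z_j\|^2$ given the past and $f_j$ is at most $D\|A^\dagger f_j\|^2+2D/m$. So the mass of $\nu$ satisfies
$$\|\nu\|\le\mathbb E_0\sum_{j\text{ bad}}\lambda_j\|z_j\|^2\le y+4y/\beta.$$

In the ancilla-free case, $M$ is a projector, so every $\lambda_j\ge1/r$. There we also reject every outcome that has a bad vector. Then (12) holds with $\nu=0$, and $w$ becomes the reference probability that all vectors are good. In both cases $w\ge1-ry/\beta$.

Take $\alpha=\beta(1-\kappa_0)/(2r)$ and $c\le\alpha/r$. As long as $\|A\|_F^2\le\alpha$, we have $w\ge\kappa_0$. Since $w$ is determined by the past, we can keep an accepted output with probability $\kappa_0/w$. In all other cases we output $\perp$.

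While $\|A\|_F^2\le\alpha$, the conditional law of each output is then within $\|\nu\|$ of $\kappa\mathcal G_\omega+(1-\kappa)\mathbf 1_\perp$. Coupling shot by shot bounds the total error by $\Pr(\|A\|_F^2>\alpha)$ plus the expected sum of the masses $\|\nu\|$. Both claims now follow from (10). ∎

*Proof of Theorem 2.* We may assume $\delta\ge b/2$, because the case $\delta=b/2$ already excludes every $n\ge1$. We may also assume $n=\lceil(1+\eta)N\rceil$. Then $n=O(d^{-2})$ and $n=O(\delta/b)$.

Choose $\kappa<1$ with $\kappa(1+\eta)>1$. Lemma 4 applies if $K$ is large and $d$ is small. In case (a) its error is at most $e^{-cD}=o(\delta)$. In case (b) it is $O(\delta d^{-r-3}\ln D/D)=o(\delta)$.

Suppose the protocol is private. The states $V\rho_*V^\dagger$ and $V\sigma_*V^\dagger$ are neighbors for every $V$, so the joint laws of $V$ and the record satisfy $H\le\delta$. Put
$$P=\kappa\mathcal G_{\rho_*}+(1-\kappa)\mathbf 1_\perp,\qquad Q=\kappa\mathcal G_{\sigma_*}+(1-\kappa)\mathbf 1_\perp.$$
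Lemma 4 and post-processing give $H(P^n\|Q^n)\le(1+o(1))\delta$. Erasure multiplies both $J$ and $H_\gamma$ by $\kappa$, so Lemma 1 verifies the hypotheses of Lemma 3(b). This is a contradiction along any sequence $d\to0$. ∎

### C. The Optimum in Smaller Dimension

When the number of shots far exceeds $D$, a protocol can first estimate the state and then avoid unlikely outcomes. Two-stage measurements are familiar from state estimation [21].

**Theorem 3.** *Fix $r\ge1$, $\epsilon>0$, $\delta\in(0,1/2]$ and $a\in(0,1)$. Let $d\to0$ and $D\to\infty$, with $r\mid D$ and $D\le d^{-2+2a}$. The largest number of shots of an $(\epsilon,\delta)$-private rank-$r$ protocol, with or without ancillas, is $(1+o(1))\,rs/(2d^2)$.*

*Proof.* Fix $\eta\in(0,1)$.

*Construction.* Begin with $m=\lceil Dd^{-a}\rceil$ rank-one Haar shots. The squared Hellinger distance is subadditive and at most $J$. By Lemma 1, the first-stage records of neighbors are at total variation distance $O(\sqrt{md^2\ln(1/d)})=o(1)$.

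Let $\hat\rho$ be the average of $(D+1)\Pi-I$ over the observed effects $\Pi$. By [22], there are absolute constants $c_1,c_2>0$ such that
$$\Pr(\|\hat\rho-\rho\|_{\rm op}\ge x)\le2e^{c_1D-c_2mx^2}\qquad(0<x\le1).$$
For $x=d^{a/4}$ this probability is $o(1)$. Assume the error is below $x$, and work in an eigenbasis of $\hat\rho$. The off-diagonal part $\rho^\circ$ of $\rho$ equals that of $\rho-\hat\rho$, so
$$\|\rho^\circ\|_F^2=\operatorname{Tr}(\rho\rho^\circ)\le\|\rho^\circ\|_{\rm op}\le2x.$$

In each later shot, split the basis uniformly at random into $r$ equal blocks. Apply independent uniform phases and a Fourier transform within each block. Measure the frequency, leaving the block unmeasured. This measurement is ancilla-free and has rank $r$.

Absorb the observed Fourier character into the phases $\zeta_j$. The partition and phases then form a sufficient statistic, whose density relative to the uniform law is
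$$p=1+\sum_{j\ne k\text{ in one block}}\bar\zeta_j\rho_{jk}\zeta_k.$$
Define $q$ in the same way from $\sigma$. The monomials $\bar\zeta_j\zeta_k$ are orthonormal, and two indices share a block with probability at most $1/r$. Hence $\mathbb E(p-q)^2\le2d^2/r$.

Bonami's inequality [23] states that $\|f\|_k\le(k-1)\|f\|_2$ for $k\ge2$ and every quadratic polynomial $f$ in independent signs. Insert independent signs into the phases, which preserves their law, and apply it conditionally. For each fixed $k$ we get $\|p-1\|_k=O(d^{a/8})$ and $\|p-q\|_k=O(d)$.

By the Markov and Cauchy–Schwarz inequalities, $p$ and $q$ are therefore both $1+O(d^{a/16})$ outside a set of $(P+Q)$-measure $o(d^2)$. Thus $J\le(2+o(1))d^2/r$, and $\pi_t=o(d^2)$ for some $t\to0$. By Lemma 2, a second stage of $\lfloor(1-\eta)rs/(2d^2)\rfloor$ shots has $H\le g((1-\eta)s)+o(1)$. This bound is uniform over neighbors and accurate estimates. The first stage adds $o(1)$, so the protocol is private for small $d$.

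*Converse.* Suppose that $n=\lceil(1+\eta)rs/(2d^2)\rceil$ shots are private along a sequence $d\to0$. Restrict the inputs to a subspace of large fixed dimension $k$. Let $W_i$ be the $i$th observed effect, restricted to this subspace and normalized to trace one. Its rank is at most $r$.

For an isometry $V:\mathbb C^2\to\mathbb C^k$ and $B=\operatorname{diag}(1,-1)$, take the neighbors $\sigma=I/k$ and $\rho=\sigma+d\,VBV^\dagger$. The likelihood ratio of the record is
$$\prod_i(1+d\,\xi_i),\qquad \xi_i=k\operatorname{Tr}(W_iVBV^\dagger).$$
Under $\sigma$, the conditional mean of $W_i$ is $I/k$. So the $\xi_i$ are martingale differences bounded by $k$, and $\mathbb E\operatorname{Tr}(W_iW_j)=1/k$ for $i\ne j$.

Choose $V=G(G^\dagger G)^{-1/2}$ with an independent Gaussian $k\times2$ matrix $G$, and put $\tilde\xi_i=\operatorname{Tr}(W_iGBG^\dagger)$. Given the record, Wick's formula yields $\mathbb E\tilde\xi_i^2=2\operatorname{Tr}W_i^2\ge2/r$ and
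$$\operatorname{Cov}(\tilde\xi_i^2,\tilde\xi_j^2)=8[\operatorname{Tr}(W_iW_j)]^2+8\operatorname{Tr}(W_i^2W_j^2)+4\operatorname{Tr}[(W_iW_j)^2]\le20\operatorname{Tr}(W_iW_j).$$
So the conditional variance of $\frac1n\sum_i\tilde\xi_i^2$ has mean at most $20(1/k+1/n)$.

Put $B'=k(G^\dagger G)^{-1/2}B(G^\dagger G)^{-1/2}$. Then
$$|\xi_i-\tilde\xi_i|\le\|B'-B\|_{\rm op}\operatorname{Tr}(G^\dagger W_iG).$$
The first factor tends to zero in probability as $k\to\infty$, and the second has second moment at most $6$. Let $s'=(1+\eta/2)s$ and $\theta>0$. For large $k$ and small $d$, it follows that some fixed $V$ satisfies $d^2\sum_i\xi_i^2\ge s'$ with $\sigma$-probability at least $1-\theta$.

Stop when this sum first reaches $s'$, continuing the $\xi_i$ with independent signs if it has not done so by time $n$. The stopped martingale $d\sum_i\xi_i$ has uniformly vanishing increments and quadratic variation tending to $s'$. By the martingale central limit theorem [24], it converges in law to $\mathcal N(0,s')$. The stopped product $\Lambda=\prod_i(1+d\,\xi_i)$ therefore converges in law to $\exp\mathcal N(-s'/2,s')$.

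Apply privacy to the event that we stop by time $n$ with $\Lambda>e^\epsilon$. This gives
$$\delta\ge\mathbb E_\sigma\min\{(\Lambda-e^\epsilon)_+,\theta^{-1/2}\}-\theta^{1/2}.$$
Letting $d\to0$ and then $\theta\to0$ yields $\delta\ge g(s')>\delta$, a contradiction. ∎

## IV. NUMERICAL EVALUATION

We evaluate (1) at $\epsilon=1$ and $\delta=10^{-5}$, where $s\approx0.072$. The entries are values of the asymptotic formula and are not certified bounds at finite $d$. The smaller term, $N$, is in bold.

| $d$ | $r$ | $s/v$ | $\delta/b$ |
|---|---|---|---|
| $10^{-3}$ | 1 | $5.2\times10^3$ | $\mathbf{17}$ |
| $10^{-3}$ | 2 | $3.6\times10^4$ | $\mathbf{1.5\times10^4}$ |
| $10^{-3}$ | 4 | $\mathbf{1.1\times10^5}$ | $6.2\times10^9$ |
| $10^{-4}$ | 1 | $3.9\times10^5$ | $\mathbf{1.7\times10^3}$ |
| $10^{-4}$ | 2 | $\mathbf{3.6\times10^6}$ | $1.5\times10^7$ |
| $10^{-4}$ | 4 | $\mathbf{1.1\times10^7}$ | $6.2\times10^{14}$ |

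In every row $\delta<d$, so a fixed ancilla-free circuit with two or more outcomes cannot release even one shot. At rank one, the limit is set by a single rare outcome. Leaving one qubit unmeasured raises $N$ by about three orders of magnitude. At rank four, the Gaussian term sets the limit.

## V. CONCLUSION AND DISCUSSIONS

We have determined, for fixed $r$ and $\epsilon$ and as $d\to0$, how far the shot-noise approach of [1] can be taken in noiseless circuits of large dimension. Public randomization removes the dependence on the private state, and a larger rank permits more shots. For fixed $\delta$ and $r\ge2$, the best guarantee is that of a Gaussian mechanism with sensitivity-to-noise ratio $d\sqrt{2n/(r-1)}$. For small $\delta$, a second constraint appears that a normal approximation misses: $\delta\ge(1-o(1))nb$.

The lower bounds assume that the whole record is released and that mixed states are admissible inputs. They do not cover joint measurements on several copies. We also do not bound the gate complexity of the constructions. Open problems include efficient circuits that reach the threshold, and the exact limit with ancillas when $D$ lies between $d^{-2}$ and $d^{-r-4}$.
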